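\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}

\begin{document}

\title{\Large\bf A Short Proof of Stable Recovery with Tight Frames via
Unconstrained $\ell_1-\alpha\ell_2$-Analysis Minimizations}
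\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Ge and Geng gave recovery guarantees for the unconstrained
$\ell_1-\alpha\ell_2$-analysis model $(0<\alpha\le1)$ and for its relaxation,
in terms of restricted isometry and orthogonality constants adapted to a tight
frame. We give a short, self-contained proof of these guarantees with their
original constants. Factoring one quadratic polynomial removes the nonconvex
term before the measurement matrix is examined, so no sparse decomposition is
needed. A single argument covers both models and both recovery conditions. It
also gives smaller error bounds under weaker hypotheses.
\end{abstract}

\section{Introduction}\label{s1}

\subsection{Sparse Signal Reconstruction}\label{s1.1}

Compressed sensing asks how well a signal $\bx\in\mathbb{R}^n$ can be estimated
from the data
\begin{equation}\label{model}
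\bb=\bA\bx+\be,
\end{equation}
where $\bA\in\mathbb{R}^{m\times n}$ has few rows and $\be$ is noise. In the
analysis approach, the prior information is that $\bD^\top\bx$ is close to a
sparse vector. Here $\bD\in\mathbb{R}^{n\times d}$ is a tight frame, normalized
so that $\bD\bD^\top=\bI_n$. Conditions on $\bA$ are expressed through two
constants, due to Cand\`es, Eldar, Needell and Randall \cite{CENR} and to Lin,
Li and Shen \cite{LLS}, respectively.

\begin{definition}\label{def.RIC}
The restricted isometry constant adapted to $\bD$ ($\bD$-RIC) of order $r$ is
the least $\delta_r\ge0$ such that every $r$-sparse $\bu\in\mathbb{R}^d$
satisfies
\[
\big|\|\bA\bD\bu\|_2^2-\|\bD\bu\|_2^2\big|\le\delta_r\|\bD\bu\|_2^2 .
\]
\end{definition}

\begin{definition}\label{def.ROC}
The restricted orthogonality constant adapted to $\bD$ ($\bD$-ROC) of order
$(r,k)$ is the least $\theta_{r,k}\ge0$ such that every $r$-sparse $\bu$ and
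every $k$-sparse $\bv$ in $\mathbb{R}^d$ satisfy
\[
|\langle\bA\bD\bu,\bA\bD\bv\rangle-\langle\bD\bu,\bD\bv\rangle|
\le\theta_{r,k}\|\bu\|_2\|\bv\|_2 .
\]
\end{definition}

Orders that are not integers are rounded up. For $\ell_1$ minimization with
$\bD=\bI_n$, where $\theta$ is defined using disjoint supports only, Cai, Wang
and Xu \cite{CWX} proved recovery of $s$-sparse signals under
$\delta_s+1.25\,\theta_{s,s}<1$. This was extended to tight frames in
\cite{LLS}. For $\bD=\bI_n$, Cai and Zhang \cite{CZ} obtained the sharp
condition $\delta_s+\theta_{s,s}<1$.

\subsection{Reconstruction Based on $\ell_1-\alpha\ell_2$ Minimization}\label{s1.2}

The nonconvex penalty
\[
f(\bz)=\|\bz\|_1-\alpha\|\bz\|_2,\qquad 0<\alpha\le1,
\]
is an alternative to the $\ell_1$ norm. For $\bD=\bI_n$, its constrained
minimization is studied in \cite{YLHX,WW,GCN,GL}. Hu, Wang and Yang \cite{HWY}
bound the error of the unconstrained problem through a restricted eigenvalue
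condition, for $\bD=\bI_n$, $\alpha=1$, exactly sparse signals and noiseless
data.

For tight frames, Li, Ge and Geng \cite{LGG} introduced the model
\begin{equation}\label{ASSO}
\min_{\by\in\mathbb{R}^n}\ F(\by):=\lambda f(\bD^\top\by)+\frac12\|\bA\by-\bb\|_2^2
\end{equation}
and, following \cite{TEBN}, its relaxation
\begin{equation}\label{RASSO}
\min_{\by\in\mathbb{R}^n,\ \bz\in\mathbb{R}^d}\
\lambda f(\bz)+\frac12\|\bA\by-\bb\|_2^2+\frac{\rho}{2}\|\bD^\top\by-\bz\|_2^2 ,
\end{equation}
with $\lambda,\rho>0$. They call these the $\ell_1-\alpha\ell_2$-ASSO and the
$\ell_1-\alpha\ell_2$-RASSO. Their main result \cite[Theorems 1 and 2]{LGG}
bounds the error of each model under either of two conditions, one on
$(\delta_{ts},\theta_{ts,(t-1)s})$ with $t\ge3$ and one on
$(\delta_s,\theta_{s,s})$.

Their proof, which is the only earlier one we know, measures the tail of the
error by $\|\cdot\|_1-\|\cdot\|_2$. It therefore relies on
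\cite[Lemma 2.2]{GCN}, which writes a vector controlled in this way as a convex
combination of sparse vectors. The first condition also requires a thresholded
support, lower bounds and superadditivity for $\|\cdot\|_1-\|\cdot\|_2$, and
cardinality estimates from \cite{GL}. The frame is handled through its
orthogonal complement, and \eqref{RASSO} through subdifferential optimality
conditions.

\subsection{Contributions}\label{s1.3}

We measure the tail by its $\ell_1$ norm instead. Split the frame coefficients
of the error $\bh$ into the largest entries $\bu$ and the tail $\bv$, and ignore
the noise and approximation terms for the moment. The cone constraint reads
$\|\bv\|_1\le\sqrt s\|\bu\|_2+\alpha\|\bh\|_2$. With no assumption on $\bA$, it
forces
\[
(\|\bh\|_2-2\|\bu\|_2)(\|\bh\|_2+\|\bu\|_2)\le0 .
\]
Hence $\|\bv\|_1\le(\sqrt s+2\alpha)\|\bu\|_2$. This is the usual constraint of
$\ell_1$ minimization, with $\sqrt s+2\alpha$ in place of $\sqrt s$. The
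observation leads to the following results.
\begin{enumerate}
\item[(i)] We prove all four assertions of \cite[Theorems 1 and 2]{LGG}, with
their stated constants, by one argument (Theorem \ref{thm.LGG}). The proof uses
none of the tools listed above and quotes no outside result.
\item[(ii)] The argument needs only
$\delta_s+(1+2\alpha/\sqrt s)\theta_{s,s}<1$, or a higher-order analogue, and it
gives a smaller error bound (Theorem \ref{thm.main}).
\end{enumerate}

The simplification comes from the order of the steps, and the individual steps
have precedents. Lemma \ref{lem.cone} is the cone constraint of
\cite[Lemmas 2 and 3]{LGG}. We derive its relaxed case by the usual Lipschitz
estimate for a Moreau envelope (compare \cite{TEBN}). Lemma \ref{lem.cross} is
the frame version of \cite[Lemma 5.1]{CZ}, and we prove it by the standard
threshold formula for the sum of the $k$ largest entries. Testing $\bA\bh$
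against the image of $\bu$ is classical; see \cite{CWX}. Relatives of
Proposition \ref{prop}(i) appear in \cite[Lemma 3]{GL} and, following
\cite{GCN}, in \cite[Proposition 3(v)]{LGG}. There they are applied after $\bu$
has been estimated, whereas we apply the bound first. The closing estimate of
$\|\bA\bh\|_2$ is the one in \cite{LGG}.

\subsection{Notations and Organization}\label{s1.4}

For a vector $\bw$ and an index set $S$, the vector $\bw_S$ agrees with $\bw$ on
$S$ and vanishes elsewhere. The vector $\bw_{\max(r)}$ keeps $r$ entries of
largest modulus, with ties broken arbitrarily, and equals $\bw$ if $r\ge d$. We
write $a_+=\max\{a,0\}$. Since $\bD\bD^\top=\bI_n$, we have
$\|\bD^\top\by\|_2=\|\by\|_2$ and $\|\bD\bu\|_2\le\|\bu\|_2$.

Throughout, $s$ is a positive integer and $T$ is the support of
$(\bD^\top\bx)_{\max(s)}$. Either $\hat\bx$ minimizes \eqref{ASSO}, or
$(\hat\bx,\hat\bz)$ minimizes \eqref{RASSO}. The two cases differ only in the
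value of
\begin{equation}\label{sigma}
\sigma=2\|(\bD^\top\bx)_{T^c}\|_1+\varepsilon,\qquad
\varepsilon=
\begin{cases}
0&\text{for \eqref{ASSO}},\\[2pt]
\dfrac{(1+\alpha)^2d\lambda}{2\rho}&\text{for \eqref{RASSO}}.
\end{cases}
\end{equation}
We also put
\[
\bh=\hat\bx-\bx,\qquad \bw=\bD^\top\bh,\qquad
H=\|\bh\|_2=\|\bw\|_2,\qquad Y=\|\bA\bh\|_2 .
\]

Section \ref{s2} contains two elementary lemmas. Section \ref{s3} states and
proves the recovery theorems, and Section \ref{s4} concludes.

\section{Preliminaries}\label{s2}

The first lemma is the only place where minimality is used.

\begin{lemma}\label{lem.cone}
If $\|\be\|_2\le\lambda$, then
\begin{equation}\label{cone}
\frac{Y^2}{2\lambda}+\|\bw_{T^c}\|_1\le\|\bw_T\|_1+\alpha H+\sigma+Y .
\end{equation}
\end{lemma}

\begin{proof}
We first check that $F(\hat\bx)\le F(\bx)+\lambda\varepsilon$. For \eqref{ASSO}
this is immediate. For \eqref{RASSO}, let $q=\|\bD^\top\hat\bx-\hat\bz\|_2$. The
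function $f$ is $(1+\alpha)\sqrt d$-Lipschitz, so
\[
\lambda f(\bD^\top\hat\bx)\le\lambda f(\hat\bz)+\lambda(1+\alpha)\sqrt d\,q
\le\lambda f(\hat\bz)+\frac{\rho}{2}q^2+\lambda\varepsilon .
\]
Thus $F(\hat\bx)-\lambda\varepsilon$ is at most the minimum in \eqref{RASSO}.
That minimum is at most $F(\bx)$, the value at $(\bx,\bD^\top\bx)$.

Next, the Cauchy--Schwarz and triangle inequalities give
\begin{align*}
\tfrac12\|\bA\hat\bx-\bb\|_2^2-\tfrac12\|\bA\bx-\bb\|_2^2
&=\tfrac12Y^2-\langle\bA\bh,\be\rangle\ge\tfrac12Y^2-\lambda Y,\\
f(\bD^\top\bx+\bw)-f(\bD^\top\bx)
&\ge\|\bw_{T^c}\|_1-\|\bw_T\|_1-2\|(\bD^\top\bx)_{T^c}\|_1-\alpha H .
\end{align*}
Insert both into $F(\hat\bx)-F(\bx)\le\lambda\varepsilon$ and divide by
$\lambda$.
\end{proof}

The second lemma extends Definition \ref{def.ROC} to vectors $\bv$ that are not
sparse. Let $\bE=\bD^\top(\bA^\top\bA-\bI_n)\bD$, so that
\[
\langle\bE\bu,\bv\rangle
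=\langle\bA\bD\bu,\bA\bD\bv\rangle-\langle\bD\bu,\bD\bv\rangle .
\]

\begin{lemma}\label{lem.cross}
Let $r,k$ be positive integers. If $\bu$ is $r$-sparse, $\|\bv\|_1\le M$ and
$\|\bv\|_\infty\le M/k$, then
\[
|\langle\bE\bu,\bv\rangle|\le\theta_{r,k}\|\bu\|_2\,\frac{M}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Let $\bg=(\bE\bu)_{\mathrm{supp}(\bv)}$, and let $\mu$ be the $k$-th largest of
the numbers $|g_i|$, with $\mu=0$ if $k>d$. Then
$\sum_i(|g_i|-\mu)_+=\|\bg_{\max(k)}\|_1-k\mu$, and so
\[
|\langle\bE\bu,\bv\rangle|
\le\sum_i\big(\mu+(|g_i|-\mu)_+\big)|v_i|
\le\mu M+\frac Mk\big(\|\bg_{\max(k)}\|_1-k\mu\big)
\le\frac{M}{\sqrt k}\|\bg_{\max(k)}\|_2 .
\]
Finally $\|\bg_{\max(k)}\|_2\le\theta_{r,k}\|\bu\|_2$, because
$\|\bg_{\max(k)}\|_2^2=\langle\bE\bu,\bg_{\max(k)}\rangle
\le\theta_{r,k}\|\bu\|_2\|\bg_{\max(k)}\|_2$.
\end{proof}

\section{Main Result Based on D-RIC and D-ROC}\label{s3}

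In this section $r$ and $k$ are positive integers such that
\begin{equation}\label{orders}
r=s+k\qquad\text{or}\qquad r=k=s,
\end{equation}
and we abbreviate $\delta=\delta_r$ and $\theta=\theta_{r,k}$. The two
alternatives correspond to the two conditions of \cite{LGG}.

\subsection{An Auxiliary Estimate Under RIP Frame}\label{s3.1}

Put $\bu=\bw_{\max(r)}$, $\bv=\bw-\bu$ and $X=\|\bu\|_2$. Since $|T|\le s\le r$,
\begin{equation}\label{head}
\|\bw_T\|_2\le X,\qquad \|\bw_T\|_1\le\sqrt s\,X,\qquad
\|\bv\|_1\le\|\bw_{T^c}\|_1 .
\end{equation}

\begin{proposition}\label{prop}
If $\|\be\|_2\le\lambda$, then
\begin{enumerate}
\item[(i)] $\displaystyle H\le2X+\frac{\sigma+Y}{3\sqrt s}$;
\item[(ii)] $\displaystyle
\Big(1-\delta-\frac{\sqrt s+2\alpha}{\sqrt k}\,\theta\Big)X
\le\frac{4\theta}{3\sqrt k}(\sigma+Y)+\sqrt{1+\delta}\,Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $X>0$, since otherwise $\bh=\bm0$. Let
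$M=\sqrt s\,X+\alpha H+\sigma+Y$. We claim that
\begin{equation}\label{tail}
\|\bv\|_1\le\|\bw_{T^c}\|_1\le M,\qquad
\|\bv\|_\infty\le\frac{X}{\sqrt s},\qquad
\|\bv\|_\infty\le\frac Mk .
\end{equation}
The first bound follows from \eqref{cone} and \eqref{head}. For the others we
may assume $\bv\ne\bm0$. Then $\bu$ has $r\ge s$ entries of modulus at least
$\|\bv\|_\infty$, which gives the second bound. If $k=s$, the second bound
implies the third. If $r=s+k$, at least $k$ of these entries lie outside $T$, so
$k\|\bv\|_\infty\le\|\bw_{T^c}\|_1\le M$.

(i) By \eqref{tail} and $\alpha\le\sqrt s$,
\[
H^2\le X^2+\|\bv\|_\infty\|\bv\|_1\le X^2+\frac{XM}{\sqrt s}
\le2X^2+XH+\frac{X(\sigma+Y)}{\sqrt s},
\]
that is,
\[
(H-2X)(H+X)\le\frac{X(\sigma+Y)}{\sqrt s}.
\]
If $H\le2X$ there is nothing to prove. Otherwise $H+X>3X$, and (i) follows.

(ii) Substituting (i) into the definition of $M$ eliminates $H$:
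\begin{equation}\label{Mbound}
M\le(\sqrt s+2\alpha)X+\tfrac43(\sigma+Y).
\end{equation}
Since $\bD\bw=\bh$, we have
$\langle\bD\bu,\bD\bw\rangle=\langle\bu,\bw\rangle=X^2$. The definition of $\bE$
therefore gives
\begin{equation}\label{identity}
X^2=\langle\bA\bD\bu,\bA\bh\rangle-\langle\bE\bu,\bu\rangle-\langle\bE\bu,\bv\rangle .
\end{equation}
Bound the first two terms by Definition \ref{def.RIC} and $\|\bD\bu\|_2\le X$,
and the third by Lemma \ref{lem.cross} and \eqref{tail}. This yields
\[
X^2\le\sqrt{1+\delta}\,XY+\delta X^2+\theta X\frac{M}{\sqrt k}.
\]
Divide by $X$ and apply \eqref{Mbound}.
\end{proof}

\subsection{Main Result Under RIP Frame}\label{s3.2}

Given numbers $\varrho<1$ and $\tau\ge0$, define as in \cite{LGG}
\begin{equation}\label{constants}
\bar\tau=\tau+\frac{\sqrt{1+\delta}}{1-\varrho},\qquad
C=1+(\sqrt s+\alpha)\tau,\qquad
\bar C=1+(\sqrt s+\alpha)\bar\tau .
\end{equation}
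Both theorems below apply to \eqref{ASSO} and to \eqref{RASSO}, with $\sigma$
given by \eqref{sigma}.

\begin{theorem}\label{thm.main}
Assume \eqref{model} with $\|\be\|_2\le\lambda$, and let $r,k$ satisfy
\eqref{orders}. If $\varrho$ and $\tau$ satisfy
\begin{equation}\label{condition}
\delta+\frac{\sqrt s+2\alpha}{\sqrt k}\,\theta\le\varrho<1,\qquad
\tau\ge\frac{4\theta}{3\sqrt k\,(1-\varrho)},
\end{equation}
then
\begin{equation}\label{bound}
\|\hat\bx-\bx\|_2\le
\Big(2\tau+\frac1{3\sqrt s}\Big)\sigma
+\Big(2\bar\tau+\frac1{3\sqrt s}\Big)\Big(\frac{C}{\bar C}\,\sigma+2\bar C\lambda\Big).
\end{equation}
\end{theorem}

The main result of \cite{LGG} follows by choosing $\varrho$ and $\tau$.

\begin{theorem}[{\cite[Theorems 1 and 2]{LGG}}]\label{thm.LGG}
Assume \eqref{model} with $\|\be\|_2\le\lambda$. Let $s\ge2$ and
$\kappa=(\sqrt2+1)/\sqrt2$. Suppose that one of the following holds.
\begin{enumerate}
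\item[(i)] For some real $t\ge3$, with $\delta=\delta_{ts}$ and
$\theta=\theta_{ts,(t-1)s}$,
\[
\varrho:=\delta+\kappa\sqrt{\frac{\lceil(t-1)s\rceil}{(t-1)^2s}}\,
\frac{\sqrt s+\alpha}{\sqrt s-1}\,\theta<1,\qquad
\tau:=\frac{\kappa\theta}{1-\varrho}\,\frac{\sqrt{(t-1)s}}{(t-1)(s-\sqrt s)} .
\]
\item[(ii)] With $\delta=\delta_s$ and $\theta=\theta_{s,s}$,
\[
\varrho:=\delta+\kappa\,\frac{\sqrt s+\alpha}{\sqrt s-1}\,\theta<1,\qquad
\tau:=\frac{\kappa\theta}{1-\varrho}\,\frac{1}{\sqrt s-1}.
\]
\end{enumerate}
Then
\begin{equation}\label{LGGbound}
\|\hat\bx-\bx\|_2\le
\bigg(B\Big(\tau+\bar\tau\frac{C}{\bar C}\Big)+\frac12\Big(1+\frac{C}{\bar C}\Big)\bigg)\sigma
+\Big(B\bar\tau+\frac12\Big)2\bar C\lambda ,
\end{equation}
where
\[
B=\sqrt{\frac{\alpha+\sqrt s}{\sqrt s}+\frac{\alpha^2}{4s}}+\frac{\alpha+1}{2\sqrt s}+1 .
\]
\end{theorem}

The number $\varrho$ is called $\rho_{s,t}$ in case (i) and $\rho_s$ in case
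(ii) of \cite{LGG}. Writing out $\sigma$, $\bar\tau$ and
$\bar C=C+(\sqrt s+\alpha)\sqrt{1+\delta}/(1-\varrho)$ turns \eqref{LGGbound}
into the four bounds displayed there.

\begin{remark}
The theorems in \cite{LGG} are printed with the hypothesis $\|\be\|_2\le\eta$.
However, $\eta$ does not occur in their bounds, and the cone constraints used to
prove them assume $\|\be\|_2\le\lambda$, as we do. A restriction of this kind is
necessary. For $\bA=\bD=\bI_n$, $\alpha=1$, $\bx=\bm0$ and
$\be=(\eta,0,\dots,0)^\top$, we have $\delta=\theta=0$ and the minimizer of
\eqref{ASSO} is $\be$, so the error equals $\eta$.

Our proof also covers $\|\be\|_2\le\eta$ with $\eta>\lambda$. Redefine
$Y=(\eta/\lambda)\|\bA\bh\|_2$. Then \eqref{cone} holds with $\eta^2/\lambda$ in
place of $\lambda$ in its first term, and the later steps use only
$\|\bA\bh\|_2\le Y$. So \eqref{bound} and \eqref{LGGbound} hold with
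$2\bar C\eta^2/\lambda$ in place of $2\bar C\lambda$.
\end{remark}

\begin{remark}
Theorem \ref{thm.main} allows $s=1$ and every $k\ge1$, so the restriction
$t\ge3$ is not needed. For $r=k=s$ its condition is
\[
\delta_s+\Big(1+\frac{2\alpha}{\sqrt s}\Big)\theta_{s,s}<1 .
\]
Definition \ref{def.ROC} is applied only to vectors with disjoint supports. For
$\bD=\bI_n$ the condition therefore tends to the sharp $\ell_1$ condition of
\cite{CZ} as $\alpha/\sqrt s\to0$. Moreover, since
$1/(3\sqrt s)\le2/(\sqrt s+\alpha)$, the bound \eqref{bound} implies
\[
\|\hat\bx-\bx\|_2\le\frac{4}{\sqrt s+\alpha}\big(C\sigma+\bar C^2\lambda\big).
\]
The least admissible $\tau$ gives $C\le4/(3(1-\varrho))$. For fixed $\varrho$
the coefficient of $\sigma$ is thus $O(s^{-1/2})$, while in \eqref{LGGbound} it
is at least $1/2$.
\end{remark}

\begin{remark}
The appendix of \cite{LGG} uses the orthogonal complement $\bar\bD$ of $\bD$ and
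discards terms of the form $\bar\bD\bw_S$ on the ground that
$\bar\bD\bD^\top=\bm0$. Such terms need not vanish, as
$\bD=(1,1)/\sqrt2$, $\bar\bD=(1,-1)/\sqrt2$ and $S=\{1\}$ show. Identity
\eqref{identity} avoids this step.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Proposition \ref{prop}(ii) and \eqref{condition} give
\begin{equation}\label{Xbound}
X\le\tau\sigma+\bar\tau Y .
\end{equation}
Since $\alpha H\le\alpha\|\bw_T\|_2+\|\bw_{T^c}\|_1$, it follows from
\eqref{cone}, \eqref{head} and \eqref{Xbound} that
\[
\frac{Y^2}{2\lambda}\le(\sqrt s+\alpha)X+\sigma+Y\le C\sigma+\bar CY .
\]
If $Y>2\bar C\lambda$, multiply by $2\lambda/Y$, which is less than $1/\bar C$,
to obtain
\begin{equation}\label{Ybound}
Y\le\frac{C}{\bar C}\,\sigma+2\bar C\lambda .
\end{equation}
If $Y\le2\bar C\lambda$, this bound is trivial. Substituting \eqref{Xbound} and
then \eqref{Ybound} into Proposition \ref{prop}(i) gives \eqref{bound}.
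\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.LGG}]
In case (i) take $k=\lceil(t-1)s\rceil$ and $r=\lceil ts\rceil=s+k$. In case
(ii) take $r=k=s$ and put $t=2$. In both cases $k\ge(t-1)s$. Since $\kappa>3/2$,
\[
\beta:=\frac{\kappa}{\sqrt{t-1}\,(\sqrt s-1)}\ge\frac{3}{2\sqrt k},\qquad
\varrho\ge\delta+\beta(\sqrt s+\alpha)\theta,\qquad
\tau=\frac{\beta\theta}{1-\varrho}.
\]
Because $\frac32(\sqrt s+\alpha)\ge\sqrt s+2\alpha$ and $\frac32\ge\frac43$,
condition \eqref{condition} holds, and Theorem \ref{thm.main} gives
\eqref{bound}. Now $2\le B$ and $1/(3\sqrt s)\le1/2$. Enlarging $2\tau$,
$2\bar\tau$ and $1/(3\sqrt s)$ in \eqref{bound} to $B\tau$, $B\bar\tau$ and
$1/2$ gives exactly \eqref{LGGbound}.
\end{proof}

\section{Conclusions}\label{s4}

We have reproved the recovery guarantees of \cite{LGG} for the models
\eqref{ASSO} and \eqref{RASSO}. The cone constraint alone bounds the whole error
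by its largest frame coefficients, up to noise and approximation terms
(Proposition \ref{prop}(i)). When this bound is used first, the nonconvex term
only changes $\sqrt s$ into $\sqrt s+2\alpha$ and multiplies those terms by at
most $4/3$. What remains is an elementary $\ell_1$ argument, which gives
Theorem \ref{thm.LGG} together with the stronger Theorem \ref{thm.main}.

\end{document}
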